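\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\commnt}[1]{$//$ \textsc{#1}}

\title{Instance-Optimal Regret for the Non-Bayesian Restless Bandit
with Identical Channels: a Logarithm That Stops Growing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user senses one of $N$ independent two-state Markov channels per slot,
without knowing their common transition matrix, and is compared with the
optimal policy for that matrix. For $N=2,3$, Dai, Gai, Krishnamachari and Zhao
obtained regret slightly above $\ln n$ after $n$ slots. We determine how the
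regret depends jointly on $n$ and on the matrix. Let $\lambda$ be the
correlation of a channel, $q$ its stationary availability, $v=q(1-q)$, and
$a<b$ the two probabilities of moving to the available state. One policy, with
no tuning, has regret at most
\[
(1+\eta)\frac{q-a}{\kl(a,b)}\ln\bigl(1+\min\{n\lambda^2,v^{-2}\}\bigr)
+C_\eta\bigl(1+v\min\{n|\lambda|,1/|\lambda|\}\bigr)
\]
for every $n$ and every $\eta>0$, where $C_\eta$ depends on $\eta$ alone. The
bound holds for $N=2,3$, and for all $N$ when $\lambda\ge-1/3$. It grows
logarithmically until time $(v\lambda)^{-2}$ and is constant afterwards. We
prove matching lower bounds. At every matrix and horizon the whole expression
is optimal in the two-point sense, up to absolute constants, and the
coefficient of the logarithm is exact.
\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB) \cite{Whittle}, every arm changes
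state at every step, whether or not it is played. Planning is PSPACE-hard in
general, even with known dynamics \cite{PT}. In the non-Bayesian version the
dynamics must also be learned. The cost of learning is the regret, that is,
the expected reward lost relative to a genie who knows the dynamics and plays
optimally.

Opportunistic access to identical two-state channels is a basic example. Here
the genie is often myopic, and then needs only the sign of the channel
correlation \cite{ZKL,Ahmad}. Dai, Gai, Krishnamachari and Zhao \cite{DGKZ}
ran a bandit algorithm over the two resulting policies. For $N=2,3$ they
proved regret $O(G(n)\ln n)$, where $G$ diverges arbitrarily slowly and the
constant depends on the transition matrix.

We replace this estimate by one that is bounded in time and has the optimal
dependence on the matrix. The answer has a term of Lai--Robbins type in which
the horizon is cut off at $(v\lambda)^{-2}$. For example, suppose that
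opportunities are rare ($q\to0$) and that the correlation is negative and weak
($|\lambda|=o(q)$). Then the total cost of learning, over an unlimited
horizon, is
\[
(4+o(1))\,\frac{q\ln(1/q)}{|\lambda|}.
\]
No policy satisfying our general bound up to a constant factor can lower the
number $4$. Thus logarithmic growth is unavoidable over a long range of times,
although the regret is bounded.

The closest earlier results are logarithmic bounds for the same channel model.
Filippi, Capp\'e and Garivier \cite{FCG} use a known horizon and an initial
exploration phase. They obtain $O(\ln n)$ away from the boundary between the
two policies, and $O(n^{2/3}\ln^{1/3}n)$ without this separation. Dai, Gai and
Krishnamachari \cite{DGK} remove the factor $G(n)$ by estimating the
transitions. For general arms, Ortner et al.\ \cite{ORAM} prove
$\tilde O(\sqrt n)$ regret with a constant exponential in $N$, and Jung,
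Abeille and Tewari \cite{JAT} study Bayesian regret. Barak et al.\ \cite{BGGC}
recently obtained logarithmic regret against the myopic policy under a uniform
gap assumption. None of these bounds is constant in $n$ or is shown to be
optimal in the matrix. The logarithmic bounds of \cite{TL,LLZ} concern the
weaker benchmark of the best single arm.

\section{A Meta-Policy with Two Sources of Evidence}

We keep from \cite{DGKZ} the idea of treating the two myopic policies as arms,
but we do not compare their rewards. One policy remains on a channel after a
$1$, and so produces independent Bernoulli$(p_{11})$ samples. The other
remains after a $0$, and produces Bernoulli$(p_{01})$ samples. The better
policy is the one whose samples have the larger mean. This gives a two-armed
Bernoulli bandit, which we explore with a boundary of the type used by Lai
\cite{Lai} and by Honda and Takemura \cite{HT}.

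There is also evidence that costs nothing. When a policy changes channel, its
chance of success lies between $p_{01}$ and $p_{11}$. If remaining succeeds
more often than changing, the policy in use must be the better one. A known
value separating two means is enough for bounded regret \cite{BPR}, and so are
other kinds of dependence between arms \cite{LM}. Here the separating value is
unknown and varies with the history. It can also be very close to the larger
mean, so that the free evidence accumulates only $v^2$ times as fast as the
evidence from exploration. Our policy explores until the free evidence
suffices. This produces the cutoff $v^{-2}$ inside the logarithm.

\section{The Dynamic Spectrum Access Problem}

There are $N\ge2$ independent channels with states in $\{0,1\}$ and a common
transition matrix $\PP=(p_{ij})$. In slot $t$ the user senses one channel,
observes its state $Y_t$, and earns $Y_t$. The belief $\omega_i(t)$ is the
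conditional probability that channel $i$ is in state $1$ in slot $t$. The
initial vector $\Omega(1)=(\omega_i(1))_i$ is arbitrary. As in \cite{DGKZ} it
is available to the user; we need only the order of its entries. Let
$V_m(\omega)$ be the largest expected reward in $m$ slots from belief
$\omega$, with $\PP$ known. The regret is
\[
R_n(\PP)=V_n(\Omega(1))-\E\sum_{t=1}^nY_t .
\]

We assume that $\PP$ is irreducible and aperiodic, and put
\[
\lambda=p_{11}-p_{01},\qquad q=q_1=\frac{p_{01}}{p_{01}+p_{10}},\qquad
q_0=1-q,\qquad v=q_0q_1 .
\]
We exclude $\lambda=0$, where all actions after the first slot are equally
good. Let $a<b$ be the numbers $p_{01},p_{11}$ in increasing order. Let $s_*$
be the state with $p_{s_*1}=b$, and let $w=1-s_*$. Then
\[
b-a=|\lambda|,\qquad \Delta:=q-a=q_{s_*}|\lambda|,\qquad b-q=q_w|\lambda| .
\]
We write $\kl$ for the Bernoulli Kullback--Leibler divergence and set
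$d=\kl(a,b)$. A fraction whose denominator is an infinite divergence is read
as zero.

\section{Sensing the Unknown Channels}

We use the following known result about the genie.

\begin{fact}[\cite{ZKL,Ahmad}]\label{fact}
If $\lambda\ge0$ or $N\in\{2,3\}$, then sensing a channel of largest belief is
optimal, for every finite horizon and every belief vector.
\end{fact}

This myopic action can be read from a list \cite{ZKL}. Start with the channels
in decreasing order of $\omega_i(1)$. After each slot, move the sensed channel
to the top if it showed $1$ and to the bottom if it showed $0$. Then keep the
list if $\lambda>0$ and reverse it if $\lambda<0$. The one-step update
$\tau(x)=q+\lambda(x-q)$ is monotone, so the list stays sorted by belief,
whichever channels were sensed.

We maintain both lists. Policy $\pi_1$ senses the top of the list for
$\lambda>0$, and policy $\pi_0$ senses the top of the other list. Thus $\pi_s$
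\emph{stays} on its channel after observing $s$ and \emph{switches} after
observing $1-s$. The myopic policy is $\pi_{s_*}$.

Time is divided into rounds. A round with \emph{leader} $s$ has four steps, of
which the first and third may be empty.
\begin{enumerate}
\item Follow $\pi_s$ until the latest observation is $s$.
\item Stay for one slot, and add the outcome $Y'$ to sample $s$.
\item Follow $\pi_s$ until the latest observation is $1-s$.
\item Do one of the following, as decided before the round began.
\begin{itemize}
\item \emph{Probe:} stay for one slot, and add the outcome to sample $1-s$.
\item \emph{Compare:} follow $\pi_s$ for one slot, with outcome $Y''$. Add
$Y'-Y''$ to $Z_s$ and $|Y'-Y''|$ to $U_s$.
\end{itemize}
\end{enumerate}
The counters $Z_s,U_s$ start at zero. Let $m_s$ and $\hat p_s$ be the size and
the mean of sample $s$. Algorithm~\ref{alg} uses the increasing concave
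function
\[
g(x)=\ln x+3\ln(1+\ln x),\qquad x\ge1 .
\]

\begin{algorithm}[ht]
\caption{Sensing with Probes and Comparisons}\label{alg}
\begin{algorithmic}[1]
\State \commnt{Initialization}
\State Follow $\pi_1$ until a $0$ is observed, then stay for one slot
\State Play rounds $1,\dots,20$ with leader $1$, probing in each
\State \commnt{Main loop}
\For{$j=21,22,\dots$}
\State Let $s$ maximize $\hat p_s$, with ties going to $1$, and let $m=m_{1-s}$
\State Test T1: $m\,\kl(\hat p_{1-s},\hat p_s)\ge g(j/m)$
\State Test T2: $Z_s>0$ and $Z_s^2\ge24\,U_s\ln(j/m)$
\State Play round $j$ with leader $s$; compare if T1 or T2 holds, and probe otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

Define
\[
L_n=\ln\bigl(1+\min\{n\lambda^2,v^{-2}\}\bigr),\qquad
\Lambda_n=\frac{\Delta}{d}\,L_n,\qquad
B_n=1+v\min\{n|\lambda|,1/|\lambda|\}.
\]

\begin{theorem}\label{upper}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$,
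with the following property. If $N\in\{2,3\}$, or if $N$ is arbitrary and
$\lambda\ge-1/3$, then for all $\Omega(1)$ and $n$ Algorithm~\ref{alg}
satisfies
\[
R_n(\PP)\le(1+\eta)\Lambda_n+C_\eta B_n .
\]
\end{theorem}

No lower bound at a single matrix can hold for all policies, since
$\pi_{s_*}$ has zero regret there. We give two standard forms of converse. The
first uses the hardest two-point subproblem, as in \cite{CL}. The second
restricts attention to policies that do well at every matrix, as in
\cite{LR}.

\begin{theorem}\label{lower}
Fix $N\ge2$, $\Omega(1)$ and $n$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every $\PP$, there
is a matrix $\PP'$ for which every policy satisfies
\[
\max\{R_n(\PP),R_n(\PP')\}\ge\frac{\Lambda_n(\PP)+B_n(\PP)}{C}-1 .
\]
The policy may depend on $n$ and on the pair $\{\PP,\PP'\}$.
\item[(b)] Suppose a policy has $R_n\le A(\Lambda_n+B_n)$ at all matrices with
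$|\lambda|\le1/3$. Then, for every $\PP$ and $\eta>0$,
\[
R_n(\PP)\ge(1-\eta)\Lambda_n-C_{\eta,A}B_n ,
\]
where $C_{\eta,A}$ depends only on $\eta$ and $A$.
\end{enumerate}
\end{theorem}

The proofs use five lemmas, and all proofs are in the appendix. We write
$x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if
this holds in both directions. Put
\[
\eps=1-|\lambda|,\qquad \nu=v+|\lambda|,\qquad M=\nu/\lambda^2 .
\]
Let $Q_m(\omega,i)$ be the value of sensing channel $i$ and continuing
optimally. If channel $i_t$ is sensed in slot $t\le n$, let
$\gap_t=V_{n-t+1}(\omega(t))-Q_{n-t+1}(\omega(t),i_t)\ge0$, and let $\gap_t=0$
for $t>n$. Telescoping gives $R_n=\E\sum_t\gap_t$. The first two lemmas bound
the cost of a slot and of a round.

\begin{lemma}\label{gaps}
Under the hypothesis of Theorem~\ref{upper}, the myopic policy is optimal,
$\gap_t\lesssim1$, and
\[
(1-3|\lambda|)\bigl(\max_i\omega_i(t)-\omega_{i_t}(t)\bigr)\le\gap_t\le
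\frac{1+|\lambda|}{\eps}\bigl(\max_i\omega_i(t)-\omega_{i_t}(t)\bigr).
\]
\end{lemma}

\begin{lemma}\label{cost}
Under the same hypothesis, the expected total gap of the initialization is
$\lesssim1$. Given the past, the expected total gap of a round is
$\lesssim|\lambda|\eps^{-3}$.
\end{lemma}

Call a round $j>20$ \emph{correct} if its leader is $s_*$, and \emph{wrong}
otherwise. In a correct round, only a probe can be non-myopic. The next two
lemmas hold for all $N$ and $\PP$.

\begin{lemma}\label{wrong}
The total number $W$ of wrong rounds satisfies $\E W\lesssim\eps^3M$.
\end{lemma}

\begin{lemma}\label{probes}
Put $y=1-a$ and $z=1-b$, and let $0<\delta\le1/3$. Let $D$ be either
\[
D_1=\kl(a+\delta|\lambda|,\,b-\delta|\lambda|)\qquad\text{or, if $y>100z$,}
\qquad D_2=\kl((1-\delta)y,\,2z).
\]
For a possibly random or infinite $J$, let $\Pi(J)$ count the probes in
correct rounds $j\le J$. Then
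\[
\E\,\Pi(J)\le\frac{CM}{\delta^2}+\frac{g\bigl(2+D\min\{\E J,K\}\bigr)}{D},
\qquad K=\frac{C\ln(1/(v\eps))}{v\lambda^2\eps^2}.
\]
For $\delta=1/3$, one of the permitted choices has $D\asymp d$.
\end{lemma}

The last lemma locates the instances where the logarithmic term dominates.

\begin{lemma}\label{where}
If $n\lambda^2\le1$ or $q_{s_*}<1/2$, then $\Lambda_n\lesssim B_n$. Otherwise
$\Lambda_n\lesssim B_nL_n/\ell$, where $\ell=\ln(e\nu/v)$. Consequently, along
any sequence of instances with $\Lambda_n/B_n\to\infty$,
\begin{equation}\label{regime}
q_{s_*}\to1,\qquad n\lambda^2\to\infty,\qquad L_n/\ell\to\infty,\qquad
\nu=v^{1-o(1)} .
\end{equation}
\end{lemma}

\noindent\textbf{Remark 1:} Since $d\ge1/(2M)$, Theorem~\ref{upper} gives
$\sup_nR_n\lesssim(1+v/|\lambda|)\ln(1/v)$. If $q_{s_*}\to1$,
$|\lambda|=o(v)$ and $n\ge(v\lambda)^{-2}$, then $\Delta\sim|\lambda|$,
$d\sim\lambda^2/(2v)$ and $L_n\sim2\ln(1/v)$. The two theorems then give
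$R_n\sim4v\ln(1/v)/|\lambda|$. This covers rarely free channels with negative
correlation and rarely busy channels with positive correlation.

\medskip
\noindent\textbf{Remark 2:} Theorem~\ref{upper} does not cover $N\ge4$ with
$\lambda<-1/3$, a case that requires $1/4<q<3/4$. For four or more negatively
correlated channels the myopic policy can be suboptimal \cite{Ahmad}, and we
claim no bound against the optimal genie in that case.

\begin{thebibliography}{99}

\bibitem{Whittle} P.~Whittle, ``Restless bandits: activity allocation in a
changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of
optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, 1999.

\bibitem{ZKL} Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for
multi-channel opportunistic access: structure, optimality, and performance,''
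\emph{IEEE Trans. Wireless Commun.}, 2008.

\bibitem{Ahmad} S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and
B.~Krishnamachari, ``Optimality of myopic sensing in multichannel
opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, 2009.

\bibitem{DGKZ} W.~Dai, Y.~Gai, B.~Krishnamachari, and Q.~Zhao, ``The
non-Bayesian restless multi-armed bandit: a case of near-logarithmic regret,''
arXiv:1011.4752, 2010; extended version, arXiv:1109.1533.

\bibitem{FCG} S.~Filippi, O.~Capp\'e, and A.~Garivier, ``Regret bounds for
opportunistic channel access,'' arXiv:0908.0319, 2009.

\bibitem{DGK} W.~Dai, Y.~Gai, and B.~Krishnamachari, ``Online learning for
multi-channel opportunistic access over unknown Markovian channels,''
\emph{IEEE SECON}, 2014.

\bibitem{ORAM} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos, ``Regret bounds
for restless Markov bandits,'' arXiv:1209.2693, 2012.

\bibitem{JAT} Y.~H. Jung, M.~Abeille, and A.~Tewari, ``Thompson sampling in
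non-episodic restless bandits,'' arXiv:1910.05654, 2019.

\bibitem{BGGC} O.~Barak, T.~Gafni, S.~Ginzach, and K.~Cohen, ``Learning the
myopic policy in restless bandits with unknown Markovian dynamics,''
arXiv:2612.03635, 2026.

\bibitem{TL} C.~Tekin and M.~Liu, ``Online learning in opportunistic spectrum
access: a restless bandit approach,'' arXiv:1010.0056, 2010.

\bibitem{LLZ} H.~Liu, K.~Liu, and Q.~Zhao, ``Learning in a changing world:
restless multi-armed bandit with unknown dynamics,'' arXiv:1011.4969, 2010.

\bibitem{Lai} T.~L. Lai, ``Adaptive treatment allocation and the multi-armed
bandit problem,'' \emph{Ann. Statist.}, vol.~15, 1987.

\bibitem{HT} J.~Honda and A.~Takemura, ``Non-asymptotic analysis of a new
bandit algorithm for semi-bounded rewards,'' \emph{J. Mach. Learn. Res.},
vol.~16, 2015.

\bibitem{BPR} S.~Bubeck, V.~Perchet, and P.~Rigollet, ``Bounded regret in
stochastic multi-armed bandits,'' \emph{COLT}, 2013.

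\bibitem{LM} T.~Lattimore and R.~Munos, ``Bounded regret for finite-armed
structured bandits,'' \emph{NIPS}, 2014.

\bibitem{CL} T.~T. Cai and M.~G. Low, ``A framework for estimation of convex
functions,'' \emph{Statistica Sinica}, vol.~25, 2015.

\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive
allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, 1985.

\bibitem{LLA} Y.~Liu, M.~Liu, and S.~H.~A. Ahmad, ``Sufficient conditions on
the optimality of myopic sensing in opportunistic channel access: a unifying
framework,'' arXiv:1309.3692, 2013.

\bibitem{GMS} A.~Garivier, P.~M\'enard, and G.~Stoltz, ``Explore first,
exploit next: the true shape of regret in bandit problems,''
\emph{Math. Oper. Res.}, vol.~44, 2019.

\end{thebibliography}

\section{Appendix}

We drop the subscript $n$ from $L$, $\Lambda$ and $B$. Note that
$|\lambda|M=1+v/|\lambda|$, which equals $B$ when $n\lambda^2\ge1$.

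\subsection*{Preliminary estimates}

\emph{Beliefs.} We have $p_{1-s,s}=q_s(1-\lambda)$. Since this is at most $1$,
\begin{equation}\label{neg}
\lambda<0\quad\Longrightarrow\quad
2v\ge\min\{q_0,q_1\}\ge|\lambda|/(1+|\lambda|).
\end{equation}
From slot $2$ on, all beliefs lie in $[a,b]$. If $t>k$ and a channel was not
sensed in the $k-1$ slots before $t$, its belief lies in
$I_k=\tau^k([0,1])$, and hence within $|\lambda|^k$ of $q$.

Let $x_t=\max_i|\omega_i(t)-q|$. Then
$x_{t+1}\le|\lambda|\max\{x_t,|Y_t-q|\}$. So, on any interval $I$ of slots
that does not contain slot $1$,
\begin{equation}\label{xsum}
x_t\le|\lambda|,\qquad
\sum_{t\in I}x_t\le\frac{|\lambda|}{\eps}\Bigl(1+\sum_{t\in I}|Y_t-q|\Bigr).
\end{equation}
The conditional mean of $|Y_t-q|$ is at most $2v+x_t$. If $|\lambda|\le1/3$,
then $|\lambda|/\eps\le1/2$, and \eqref{xsum} gives, for every policy,
\begin{equation}\label{rare}
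\E\sum_{t=1}^T|Y_t-q|\lesssim1+vT,\qquad
\E\sum_{t=2}^Tx_t\lesssim|\lambda|(1+vT).
\end{equation}

\emph{Divergences.} We use $\kl(x,x')=\kl(1-x,1-x')$ and
\begin{equation}\label{klint}
x\ln\frac{x}{ex'}\le\kl(x,x')=\int_x^{x'}\frac{u-x}{u(1-u)}\,du
\le\frac{(x-x')^2}{x'(1-x')} .
\end{equation}
On $[a,b]$ we have $u(1-u)\le\nu$. Hence
\begin{equation}\label{kllow}
\kl(x,x')\ge(x-x')^2/(2\nu)\quad\text{for }x,x'\in[a,b],
\qquad\text{and so}\qquad d\ge1/(2M).
\end{equation}

\emph{Samples.} By the Markov property, the entries of sample $s$ are
independent Bernoulli$(p_{s1})$ variables. We extend the sequence if it is
finite. Let $\hat p_s(m)$ be the mean of its first $m$ entries. The maximal
form of Chernoff's bound states that
\begin{equation}\label{chern}
\Pr\{\exists m\ge r:\ \hat p_s(m)\le p_{s1},\
\kl(\hat p_s(m),p_{s1})\ge x\}\le e^{-rx},
\end{equation}
and likewise for deviations upwards.

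\subsection*{Proof of Lemma \ref{gaps}}

We show by induction that $V_m$ is $1/\eps$-Lipschitz in each coordinate. The
function $Q_m(\cdot,i)$ is $|\lambda|/\eps$-Lipschitz in each coordinate other
than $i$. In coordinate $i$ it is affine. The two possible next belief vectors
differ by $|\lambda|$ in one coordinate, so the slope is within
$|\lambda|/\eps$ of $1$. As $1+|\lambda|/\eps=1/\eps$, the induction closes.

If $\omega_i>\omega_k$, lowering $\omega_i$ to $\omega_k$ makes the two
actions equivalent by symmetry. Therefore
\[
\frac{1-3|\lambda|}{\eps}\le
\frac{Q_m(\omega,i)-Q_m(\omega,k)}{\omega_i-\omega_k}
\le\frac{1+|\lambda|}{\eps}.
\]
So the myopic policy is optimal when $|\lambda|\le1/3$; see \cite{LLA} for
related sufficient conditions. With Fact~\ref{fact}, this proves the lemma
except for the bound $\gap_t\lesssim1$ when $|\lambda|>1/3$.

For $\lambda>0$ we adapt the coupling of \cite[Lemma~3]{Ahmad}. The myopic
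policy moves a pointer around a fixed cyclic order, advancing once for each
$0$. After an arbitrary action, ignore its outcome and start the same pointer
one slot late. Lift both pointers to the integers. The update preserves their
order, so the late pointer sees no more zeros than the original one. Hence
$\gap_t\le1$.

Now let $\lambda<-1/3$ and $N\le3$. A \emph{miss} is a slot in which the user
sees $0$ although some channel is in state $1$. Let $F_m(\omega)$ be the least
expected number of misses in $m$ slots. The sum $F_m+V_m$ is the expected
number of slots with some channel in state $1$, which no action affects. So
$F_m$ is $2/\eps$-Lipschitz in each coordinate, and
$\gap_t\le1+\sup_m\operatorname{osc}F_m$, where $\operatorname{osc}$ denotes
maximum minus minimum.

A channel repeats its state with probability at most $p_{00}+p_{11}=\eps$.
Consider the policy with one cyclic pointer for even slots and one for odd
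slots, each advancing when it sees $0$. It has $O(1)$ misses in any stretch
during which no channel repeats its state. It therefore has $O(1)$ expected
misses in $T=3+\lceil2/\eps\rceil$ slots, and $F_m\lesssim1$ for $m\le T$. For
$m>T$, let $S$ be the vector of states in slot $T+1$. Then
\[
\E_\omega F_{m-T}(S)\le F_m(\omega)\le C+\E_\omega F_{m-T}(S).
\]
The first inequality holds because revealing $S$ can only help. For the
second, use the pointers for $T-3$ slots and sense every channel in the next
three. The beliefs are then at expected distance $O(\eps)$ from $S$, and the
Lipschitz bound applies. The laws of $S$ from any two starting beliefs are
within $3|\lambda|^T<1/2$ in total variation. Thus
$\operatorname{osc}F_m\le C+\frac12\operatorname{osc}F_{m-T}$, and the
oscillation is bounded. \qed

\subsection*{Proof of Lemma \ref{cost}}

From slot $3$ on, an observation $1-s$ is followed by an observation $s$ with
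probability at least $q_s\eps$. Indeed, the probability is $q_s(1-\lambda)$
for a stay and at least $q_s(1-\lambda^2)$ for a switch. Each observation
$1-s$ contributes $q_s$ to $\sum|Y_t-q|$. So this sum has expectation
$\lesssim1/\eps$ over a round. Lemma~\ref{gaps} gives $\gap_t\le4x_t/\eps$,
and \eqref{xsum} proves the claim about rounds. The same estimate covers the
initialization when $|\lambda|\le1/3$, with the first two slots costing $O(1)$.

If $\lambda>0$, the initialization has at most $21$ non-myopic slots. If
$\lambda<-1/3$, its expected length is bounded, for the following reasons. A
run of ones ends with probability $p_{10}\ge1/3$ in each slot. Step~1 is
nonempty only if the preceding stay after a $0$ returned $0$, which has
probability $p_{00}\le\eps$. In that case its mean length is at most
$1/(q\eps)\le4/\eps$, by \eqref{neg}. In both cases we conclude with
$\gap_t\lesssim1$. \qed

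\subsection*{Proof of Lemma \ref{wrong}}

Let $\mu=(a+b)/2$ and $\kappa=\min\{\kl(\mu,a),\kl(\mu,b)\}$. Then
\[
\kappa\ge1/(8M),\qquad e^{-\kappa}\lesssim\eps^{1/3}.
\]
The first bound is \eqref{kllow}. For the second we may assume $\eps\le1/3$.
Then $a,1-b\le\eps$ and $\mu\in[1/3,2/3]$, and \eqref{klint} applies. It thus
suffices to prove $\E W\lesssim Me^{-10\kappa}$.

Every wrong round enlarges sample $w$. So the expected number of wrong rounds
that start with $\hat p_w>\mu$ is at most
$\sum_{m\ge20}e^{-m\kappa}\lesssim Me^{-10\kappa}$. In every other wrong round
\begin{equation}\label{under}
\hat p_{s_*}(m)\le\hat p_w\le\mu,\qquad m=m_{s_*}\ge20 .
\end{equation}
Those that probe increase $m$, and are bounded by the same sum. It remains to
count the rounds in which \eqref{under} holds together with T1 or T2.

\emph{Test T1.} Here $m\,\kl(\hat p_{s_*}(m),\mu)\ge g(j/m)$. Fix $j$ and a
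block $m\in[r,2r)$, where $r=20\cdot2^i$. Put $u=g(\max\{1,j/(2r)\})$ and cut
the block into $\lceil u\rceil+1$ equal pieces. On a piece with left endpoint
$r'$, the test forces $r'\kl(\hat p_{s_*}(m),\mu)\ge u-1$. By \eqref{klint},
$\kl(x,b)\ge\kl(x,\mu)+\kappa$ for $x\le\mu$. So \eqref{chern} bounds the
probability for this $j$ and this block by $(u+2)e^{1-u-r\kappa}$. Since
\[
(g(x)+2)e^{-g(x)}\lesssim\frac1{x(1+\ln x)^2},
\]
the sum over $j$ is $\lesssim re^{-r\kappa}$. The sum over the blocks is then
$\lesssim\sum_{m>10}e^{-m\kappa}\lesssim Me^{-10\kappa}$.

\emph{Test T2.} Let $Z(k),U(k)$ be the values of $Z_w,U_w$ after $k$
comparisons with leader $w$. For each $k\ge1$, at most one wrong round starts
after exactly $k$ such comparisons and satisfies \eqref{under} and T2. The
probability that there is one is at most $e^{-20\kappa}$, by \eqref{chern}. We
claim that it is also $\lesssim x^{-2}$, where $x=k/M$. The lemma follows,
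because
\[
\sum_{k\ge1}\min\{e^{-20\kappa},(M/k)^2\}\lesssim Me^{-10\kappa}.
\]

To prove the claim, assume $x\ge2$. The event that \eqref{under} holds for
some $m>M\sqrt x$ has probability at most $e^{-\sqrt x/8}$. Outside this event
$j/m\ge\sqrt x$, so T2 implies
\begin{equation}\label{false}
Z(k)>0,\qquad Z(k)^2\ge12\,U(k)\ln x .
\end{equation}
An increment $X=Y'-Y''$ takes values in $\{-1,0,1\}$. Given the start of its
round it has nonpositive mean, since $Y'$ has mean $a$ and every belief is at
least $a$. Hence $\exp(\theta Z(k)-\theta^2U(k)/2)$ is a supermartingale for
each $\theta>0$. Optimizing $\theta$ shows that, for any $u>0$, the
probability of \eqref{false} together with $U(k)\in[u,2u]$ is at most
$x^{-3}$.

Only $O(\ln x)$ such ranges matter. We have $\E|X|\le4\nu$, so
$U(k)\le4\nu kx^2$ except with probability $x^{-2}$. If $|\lambda|\ge v/2$,
then $\nu k\le9x$, which leaves $1\le U(k)\le36x^3$. If $|\lambda|<v/2$, each
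increment is nonzero with conditional probability at least $v/2$. Then
$U(k)\ge vk/4$ except with probability $e^{-vk/16}\le e^{-x/16}$, and the
endpoints of the remaining range have ratio $O(x^2)$. A union bound proves the
claim. \qed

\subsection*{Proof of Lemma \ref{probes}}

\emph{When T2 takes over.} Consider a comparison with leader $s_*$, and
condition on the start of its round. The two slots before Step~4 are spent on
one channel, so the belief for $Y''$ lies in $I_3$. Thus $X=Y'-Y''$ satisfies
\[
\E X\ge b-\max I_3=q_w|\lambda|(1-\lambda^2)\ge q_w|\lambda|\eps,
\qquad \Pr\{X=-1\}\le b(1-b)\le2q_w .
\]
Put $\gamma=v|\lambda|\eps$ and $\beta=|\lambda|\eps/5$. Since
$\E|X|=\E X+2\Pr\{X=-1\}$, we get $\E X\ge\gamma$ and $\E X\ge\beta\E|X|$.
With $\theta=\beta/8$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
\[
\E e^{-\theta(X-\beta|X|/4)}\le1-\tfrac34\theta\,\E X+2\theta^2\E|X|
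\le e^{-\theta\gamma/2}.
\]
Let $Z(k),U(k)$ now be the counters after $k$ comparisons with leader $s_*$.
By the maximal inequality for nonnegative supermartingales, with probability
at least $1-e^{-\beta\gamma k_0/32}$ we have
\[
Z(k)\ge\tfrac14\beta U(k)+\tfrac14\gamma k,\qquad\text{and hence}\qquad
Z(k)^2\ge\tfrac14\beta\gamma k\,U(k),\qquad\text{for all }k\ge k_0 .
\]
Let $\bar k$ be the last $k$ at which $Z(k)\le0$ or
$Z(k)^2<24\,U(k)\ln(2+k/M)$. The last display gives
\[
\E\bar k\lesssim\frac1{\beta\gamma}\ln\Bigl(2+\frac1{\beta\gamma M}\Bigr).
\]
As $\beta\gamma M\ge v^2\eps^2/5$, we have $\E\bar k\le K$.

\emph{Probes with inaccurate estimates.} Write $D=\kl(a',b')$, where
$(a',b')$ is $(a+\delta|\lambda|,b-\delta|\lambda|)$ for $D_1$ and
$(a+\delta y,1-2z)$ for $D_2$. A correct round that probes enlarges both
samples. In particular, different probes have different values of $m=m_w$.
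Discard the probes with $m\le M$ or $\hat p_w>a'$. Since $y\ge|\lambda|$,
\eqref{kllow} and \eqref{chern} bound their expected number by $CM/\delta^2$.

Next discard those with $\hat p_{s_*}<b'$. For $D_1$ the same bound applies.
For $D_2$ there are none if $z=0$, so let $z>0$ and
$\hat z=1-\hat p_{s_*}>2z$. The probes with $\hat z>y/10$ number at most
$1/\kl(y/10,z)\lesssim1/y\le M$ in expectation. For the others, let $\bar r$
be the largest number of zeros in an initial segment of sample $s_*$ whose
frequency of zeros exceeds $2z$. The $r$th zero occurs within $r/(2z)$ trials
with probability at most $e^{-r/6}$, so $\E\bar r\lesssim1$. We have
$j\le m+m_{s_*}+1$, $m_{s_*}\le\bar r/\hat z$ and $m>1/y$. The failure of T1
therefore gives
\[
my\ln(y/\hat z)\lesssim m\,\kl(2y/3,\hat z)<g(2+\bar ry/\hat z).
\]
Hence $m\lesssim\ln(2+\bar r)/y$, and these probes also number $\lesssim M$ in
expectation.

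\emph{The remaining probes.} Consider such a probe, preceded by $k$
comparisons with leader $s_*$. Every other earlier round enlarged sample $w$,
so $j\le k+m+1$ and $j/m\le2+k/M$. Since T2 fails, $k\le\bar k$. Since T1
fails,
\[
mD<g\bigl(2+\min\{J,\bar k\}/m\bigr).
\]
So either $m\le1/D$ or $m\le g(2+D\min\{J,\bar k\})/D$. Jensen's inequality
gives the stated bound, once we check that $1/D\lesssim M$.

\emph{The size of $D$.} Clearly $D\le d$, and $D_1\ge1/(18M)$ by
\eqref{kllow}. Since $d\le y\ln(y/z)$, \eqref{klint} gives
\begin{equation}\label{D2}
D_2\ge(1-\delta)\Bigl(1-\frac{\ln(3e)}{\ln(y/z)}\Bigr)d\gtrsim d\gtrsim1/M .
\end{equation}
If $y\le100z$ and $\delta=1/3$, then \eqref{klint} gives
$D_1\ge\lambda^2/(18by)\gtrsim\lambda^2/(bz)\ge d$. \qed

\subsection*{Proof of Lemma \ref{where}}

By \eqref{kllow}, $\Lambda\le2q_{s_*}|\lambda|ML$. If $n\lambda^2\le1$, this
is at most $2n|\lambda|\nu\le2B$. Otherwise it equals $2q_{s_*}BL$. If
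$q_{s_*}<1/2$, then $q_{s_*}L\le2v\ln(1+v^{-2})\lesssim1$.

For $q_{s_*}\ge1/2$ we need $d\gtrsim\ell/M$. This follows from \eqref{kllow}
if $|\lambda|\le200v$. Otherwise $\lambda>0$ by \eqref{neg}, $y\ge\lambda$ and
$z\le2v$. Then $d\ge y\ln(y/(ez))\gtrsim\lambda\ell\ge\ell/M$.

If $\Lambda/B\to\infty$, it follows that eventually $q_{s_*}\ge1/2$, and that
$L/\ell\to\infty$. The rest of \eqref{regime} follows from the definition of
$L$. \qed

\subsection*{Proof of Theorem \ref{upper}}

We show that $R_n\lesssim\Lambda+B$ always, and that
$R_n\le(1+o(1))\Lambda$ along every sequence of instances
$(N,\PP,\Omega(1),n)$ with $\Lambda/B\to\infty$. Together these imply the
theorem.

By Lemmas~\ref{cost} and~\ref{wrong}, the initialization and the wrong rounds
cost $\lesssim|\lambda|M$. The only other cost comes from probes in correct
rounds. Such a probe, in slot $t$, senses a channel of belief $a$.

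If $\lambda<0$, every other belief is at most $q+|\lambda|^3$, and
$|\lambda|^3\le2|\lambda|\Delta$ by \eqref{neg}. If $\lambda>0$, let $t_0$ be
the last slot of the latest wrong round, or $t_0=1$ if there was none. After
$t_0$ a channel is left only when it shows $0$, and its belief then stays
below $q$. So every belief is at most $q+\lambda^{t-t_0}$, and
\begin{equation}\label{probegap}
\gap_t\le\frac{1+\lambda}{\eps}\bigl(\Delta+\lambda^{t-t_0}\bigr).
\end{equation}
For each value of $t_0$, the terms $\lambda^{t-t_0}$ sum to at most
$\lambda/\eps$.

\medskip
\emph{Case 1: $|\lambda|\le1/3$.} By \eqref{rare} and Lemma~\ref{gaps}, every
policy has $R_n\lesssim1+v|\lambda|n$. This settles $n\lambda^2\le1$, so
assume $n\lambda^2>1$. Let $J$ be the number of rounds begun by slot $n$. The
estimates above give
\begin{equation}\label{main}
R_n\le CB+(1+C|\lambda|)\,\Delta\,\E\,\Pi(J).
\end{equation}

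If $q_{s_*}<1/2$, apply Lemma~\ref{probes} with $\delta=1/3$. Its bound
decreases in $D$, and $D\gtrsim1/M$, so $\E\,\Pi(J)\lesssim M\ln(1/v)$. Since
$\Delta\le2v|\lambda|$, we get $R_n\lesssim B$.

If $q_{s_*}\ge1/2$, then $b(1-b)\gtrsim v$, so
$D\le d\lesssim\lambda^2/v$. A completed round, together with the slot before
it, contains both a $0$ and a $1$. Hence $\E J\lesssim1+vn$ by \eqref{rare},
and
\[
D\min\{\E J,K\}\lesssim D+\min\{n\lambda^2,v^{-2}\ln(1/v)\}\lesssim D+Le^L .
\]
We have $g(x+x')\le g(x)+g(1+x')$ for $x\ge1$ and $x'\ge0$, and
$g(1+CD)\lesssim D$. So Lemma~\ref{probes} gives
\begin{equation}\label{count}
\E\,\Pi(J)\le\frac{CM}{\delta^2}+\frac{L+C\ln(2+L)}{D}.
\end{equation}
Taking $\delta=1/3$ and $D\asymp d$ in \eqref{main} yields
$R_n\lesssim\Lambda+B$.

\medskip
\emph{Case 2: $|\lambda|>1/3$.} We prove $R_n\lesssim1$. Here $M\lesssim1$ and
$z\le\eps$. Since $y\ge1/3$, \eqref{klint} and \eqref{kllow} give
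$d\gtrsim\ln(e/z)$. For deterministic $J$, Lemma~\ref{probes} then gives
\begin{equation}\label{strong}
\E\,\Pi(J)\lesssim1+\frac{\ln(2+\min\{J,1/(v\eps)\})}{\ln(e/z)} .
\end{equation}
If $\lambda<0$, then $v\gtrsim1$. If $\lambda>0$ and $q\ge\eps^2$, then
$v\eps=qz\ge z^3$. In both situations $\E\,\Pi(\infty)\lesssim1$, and each
probe costs $O(1)$.

Suppose finally that $\lambda>0$ and $q<\eps^2$. By \eqref{strong}, the probes
in rounds $j\le\eps^{-2}$ cost $O(1)$ in total, and
$\E\,\Pi(\infty)\lesssim\ln(1/q)$. For the later probes use \eqref{probegap}.
Since $\Delta/\eps\le\sqrt q$, their expected cost is
\[
\lesssim\sqrt q\,\ln(1/q)+\eps^{-2}\E W
+\eps^{-1}\sum_{t>\eps^{-2}}\lambda^{t-1}\lesssim1 .
\]

\medskip
\emph{The leading constant.} Let $\Lambda/B\to\infty$. By \eqref{regime},
$\lambda\to0$, $L\to\infty$, and eventually \eqref{main} and \eqref{count}
apply. For fixed $\delta$ they give $R_n\le(d/D+o(1))\Lambda$ whenever $d/D$
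stays bounded. We may pass to a subsequence on which $y/z$ tends to infinity
or is bounded.

If $y/z\to\infty$, then \eqref{D2} gives $D_2\ge(1-\delta-o(1))d$.

If $y/z$ is bounded, then $|\lambda|=O(v)$: for $\lambda<0$ use \eqref{neg},
and for $\lambda>0$ use $y\ge\lambda$ and $z\le2v$. Hence
$\lambda^2/v=O(d)$. On $[a,b]$ we have
\[
\frac{u-a}{u(1-u)}\le\frac{|\lambda|}{b(1-b)}\lesssim\frac{|\lambda|}{v}.
\]
Comparing the integrals \eqref{klint} for $d$ and $D_1$ therefore gives
\[
d-D_1\lesssim\frac{\delta\lambda^2}{v}
\Bigl(1+\int_{a+\delta|\lambda|}^b\frac{du}{u-a}\Bigr)
=O\bigl(\delta\ln(1/\delta)\,d\bigr).
\]
In both cases, letting $\delta\to0$ gives $\limsup R_n/\Lambda\le1$. \qed

\subsection*{Proof of Theorem \ref{lower}}

The divergence between the laws of the first $T$ slots under two matrices is
$\mathrm{KL}=\E\sum_{t\le T}\kl(f_t,f_t')$. Here $f_t$ and $f_t'$ are the two
beliefs of the sensed channel, computed from the same history, and the
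expectation is under $\PP$. Primes refer to $\PP'$. We write $R=R_n(\PP)$ and
$R'=R_n(\PP')$; both are nonnegative.

\medskip
\emph{The term $B$.} We find $\PP'$ with
\begin{equation}\label{mirror}
1+R+R'\gtrsim B .
\end{equation}
We may assume $|\lambda|\le c_0v$ for a small absolute constant $c_0$, since
otherwise $B\lesssim1$. Let $\PP'$ have the same $q$ and correlation
$-\lambda$, and let $T=\min\{n,\lfloor c_0/\lambda^2\rfloor\}$. For $t\ge2$ we
have $\kl(f_t,f_t')\lesssim|\lambda|(x_t+x_t')/v$. Inequality \eqref{xsum}
also holds for $x_t'$. With \eqref{rare}, this gives
$\mathrm{KL}\lesssim\lambda^2/v+\lambda^2T$. For small $c_0$, Pinsker's
inequality puts the two laws within $1/2$ in total variation.

In each slot $t\ge3$, the decision to stay or switch disagrees with the myopic
policy of one of the two matrices. For either matrix, $I_2$ is at distance at
least $v|\lambda|-\lambda^2$ from both endpoints of $[a,b]$. By
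Lemma~\ref{gaps}, a disagreement has gap $\gtrsim v|\lambda|$. So
$R+R'\gtrsim v|\lambda|(T-2)$, which proves \eqref{mirror}.

\medskip
\emph{The term $\Lambda$.} Take any sequence of instances and policies with
$\Lambda/B\to\infty$, so that \eqref{regime} holds. Fix $0<\delta\le1/4$ and
put
\[
h=\delta\min\{|\lambda|,v\},\qquad
T=\min\{n,\lfloor(\nu\lambda)^{-2}\rfloor\},\qquad
p'_{s_*1}=b,\qquad p'_{w1}=b+h .
\]
Then $|\lambda'|=h$, and the myopic policy for $\PP'$ is $\pi_w$. Also
$q'_w\sim q_w\sim v$, $q'-b=q'_wh$, and $u(1-u)\gtrsim v$ on $[b,b+h]$. We
prove that
\begin{equation}\label{claim}
R'\le Be^{o(L)}\quad\Longrightarrow\quad R\ge(1-C\delta-o(1))\Lambda .
\end{equation}
We may assume $R\le\Lambda$, so that $R\lesssim BL$.

Call a slot $t\ge4$ \emph{quiet} if $Y_{t-1}=Y_{t-2}=s_*$. By \eqref{rare},
the expected number of other slots up to $T$ is $\lesssim1+vT$ under $\PP$.
Lemma~\ref{gaps} gives three bounds for $t\ge3$.
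\begin{itemize}
\item Under $\PP$, a stay after $w$ has gap at least
$(1-3|\lambda|)(\Delta-\lambda^2)=(1-o(1))\Delta$.
\item Under $\PP$, a switch in a quiet slot has gap $\gtrsim v|\lambda|$.
Indeed, belief $b$ is available, and the chosen belief is $\tau^2(s_*)$ or
lies in $I_3$.
\item Under $\PP'$, a stay after $s_*$ has gap at least
$(1-3h)(q'_wh-h^2)\gtrsim vh$.
\end{itemize}

We next bound $\mathrm{KL}$ from above. The first two slots contribute $o(1)$,
and stays after $s_*$ contribute nothing. By \eqref{klint} and \eqref{kllow},
a stay after $w$ contributes
\[
\kl(a,b+h)\le d+Ch|\lambda|/v\le(1+C\delta)d .
\]
For a switch, $|f_t-f_t'|\le\lambda^2+|q-q'|+h^2\lesssim\nu|\lambda|$, so the
contribution is $\lesssim\nu^2\lambda^2/v$. Counting these slots by their gaps
under $\PP$, we obtain
\begin{align}
\mathrm{KL}&\le(1+C\delta+o(1))\frac{d}{\Delta}R
+\frac{C\nu^2\lambda^2}{v}\Bigl(1+vT+\frac{R}{v|\lambda|}\Bigr)+1\notag\\
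&\le(1+C\delta+o(1))\frac{d}{\Delta}R+C .\label{KLup}
\end{align}
The last step uses $\nu^2\lambda^2T\le1$, $d/\Delta\ge|\lambda|/(2\nu)$ and
$\nu^3/v^2\to0$.

For a lower bound on $\mathrm{KL}$, let $\mathcal G$ be the event that at
least $T/2$ of the first $T$ slots are quiet slots in which the user stays.
Markov's inequality and the gap bounds give
\[
1-\Pr(\mathcal G)\lesssim\frac1T+v+\frac{R}{v|\lambda|T},\qquad
{\Pr}'(\mathcal G)\lesssim\frac{R'}{vhT}.
\]
By \eqref{regime},
\[
\frac{vhT}{B}\asymp\delta\,(v/\nu)^2\min\{n\lambda^2,\nu^{-2}\}=e^{L-o(L)} .
\]
Hence $\Pr(\mathcal G)\to1$ and ${\Pr}'(\mathcal G)\le e^{-L+o(L)}$. The data
processing inequality, used as in \cite{GMS}, yields
\[
\mathrm{KL}\ge\Pr(\mathcal G)\ln\frac1{{\Pr}'(\mathcal G)}-\ln2\ge(1-o(1))L .
\]
Together with \eqref{KLup}, this proves \eqref{claim}.

\medskip
\emph{Part (a).} Fix a small absolute $\delta$. Since $\Lambda\lesssim BL$,
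\eqref{claim} rules out any sequence with $\Lambda/B\to\infty$ and
$\max\{R,R'\}\le\Lambda/2$. So there is an absolute constant $C_1$ such that
$\Lambda\ge C_1B$ forces $\max\{R,R'\}\ge\Lambda/2$ for every policy. When
$\Lambda<C_1B$, use \eqref{mirror}.

\medskip
\emph{Part (b).} Consider again a sequence with $\Lambda/B\to\infty$. The
better state for $\PP'$ is $w$, and $q'_w<1/2$. The hypothesis and
Lemma~\ref{where} give $R'\lesssim A(1+v/h)\lesssim AB/\delta$. Thus
\eqref{claim} applies for every $\delta$, and $\liminf R/\Lambda\ge1$. It
follows that $R\ge(1-\eta)\Lambda$ whenever $\Lambda\ge C_{\eta,A}B$, for a
suitable $C_{\eta,A}$. In the remaining instances the asserted bound is not
positive, so it holds as well. \qed

\end{document}
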